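# Polynomially Many Kernels Suffice for Aggregated Two-sample and Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample and independence tests gain power by using many kernels. The simplest aggregation keeps the largest statistic. Recent methods instead whiten the statistics by their covariance, which gives a statistic of higher order. We determine how much such methods can gain over a well-chosen pool of fixed kernels. For every bounded class of alternatives, if any statistic of bounded order detects the class from $N$ observations, then the maximum over $\mathrm{poly}(N)$ fixed kernels detects it from $O(N^{1+\varepsilon})$ observations, with finite-sample Type-I error control. No smoothness, symmetry or dimension assumption is needed. Up to the same loss, the best signal-to-noise ratio of a polynomial-size pool is determined by the moments of the inner product of two random alternatives. The proof rests on a dimension-free inverse theorem for these moments. We also show that $\varepsilon$ cannot be removed: covariance-based aggregation can improve on every polynomial-size pool by an unbounded factor.

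## 1 Introduction

The Maximum Mean Discrepancy (MMD) [1] and the Hilbert–Schmidt Independence Criterion (HSIC) [2] compare distributions through a kernel. One kernel is sensitive to a limited range of alternatives, so modern tests use a pool of kernels. Designing such a test means choosing both the pool and the rule that combines its statistics.

**Related works.** Multiple-testing and soft-maximum rules [3, 4, 5, 6] compete with the best kernel in a given pool, at a cost logarithmic in its size. Chatterjee and Bhattacharya [7] combine the statistics by their Mahalanobis norm. DUAL [8] learns the kernels by maximizing this norm, and gives empirical evidence that a pool should be diverse as well as individually powerful. These works analyze given pools or particular classes of alternatives. They leave open what the best pool of affordable size can detect.

Statistics of bounded order are the subject of the low-degree method [9], a standard benchmark for efficient tests. Brennan et al. [10] relate them to a statistical dimension defined by rare *pairs* of correlated alternatives. The earlier dimension of Feldman et al. [11] uses *sets* of mutually correlated alternatives. Recent work derives rigorous consequences of low-degree bounds [12] and upgrades weak tests to strong ones [13]. Simple statistics are known to be optimal at constant degree in special models, such as star counts for planted subgraphs [14].

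**Motivations.** The Mahalanobis statistic can accumulate evidence from many kernels, none of which is significant alone. Statistics of higher order can do still more. Either this is a source of power that no affordable pool can reproduce, or it mainly compensates for a poorly chosen pool. We ask which is the case.

**Contributions.** We show that, at the level of polynomial rates, the second explanation is correct for every bounded class.

- We prove an inverse theorem that turns correlated pairs of vectors into a correlated set, with almost no loss in the correlation (Theorem 1).
- We characterize the best signal-to-noise ratio of polynomial-size pools (Theorem 2).
- We deduce that the maximum over such a pool matches every statistic of bounded order, up to a factor $N^\varepsilon$ in sample size (Theorem 4).
- We show that covariance-based aggregation nevertheless has a real, subpolynomial advantage (Theorem 5).

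## 2 Preliminaries

We observe i.i.d. pairs $w_i=(z_i,z_i')$, $i\le n$, with $z_i\sim\mathbb P$ and $z_i'\sim\mathbb Q$ on a space $\mathcal Z$. Under $H_0$, the two entries of a pair are exchangeable. For a positive semidefinite kernel $\kappa$, put
$$
h_{ij}=\kappa(z_i,z_j)+\kappa(z_i',z_j')-\kappa(z_i,z_j')-\kappa(z_i',z_j),\qquad U_n^\kappa=\binom n2^{-1}\sum_{i<j}h_{ij}.
$$

**Two-sample testing.** Here $z_i$ and $z_i'$ are independent, $H_0$ is $\mathbb P=\mathbb Q$, and $U_n^\kappa$ estimates the squared MMD.

**Independence testing.** From two observations $(x,y)$ and $(x',y')$, form $z=(x,y)$ and $z'=(x,y')$. Then $\mathbb P$ is the joint law and $\mathbb Q$ is the product of its marginals. For a product kernel, $U_n^\kappa$ estimates HSIC. We allow any kernel on $\mathcal Z=\mathcal X\times\mathcal Y$.

**Alternatives.** Fix a probability measure $\mu$ on $\mathcal Z$. A *class* is any nonempty set $\Delta$ of measurable functions $\delta$ with $|\delta|\le1$ and $\int\delta\,d\mu=0$. For independence testing, $\mu$ is a product measure and $\delta$ integrates to zero in each variable. For $b\ge2$, let $\mathcal P_b(\Delta)$ contain all alternatives for which the $\mu$-densities of $\mathbb P$ and $\mathbb Q$ are at most $b$ and their difference lies in $\Delta$.

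Inner products are those of $L^2(\mu)$ and its tensor powers. For kernels, matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. The signal-to-noise ratio of a finite pool $\mathcal K$ is
$$
\mathrm{SNR}(\mathcal K,\Delta)=\inf_{\delta\in\Delta}\ \max_{\kappa\in\mathcal K}\frac{\langle\kappa,\delta\otimes\delta\rangle}{\|\kappa\|}.
$$
The numerator is the squared MMD.

**Statistics of bounded order.** Our competitor is given an easier problem. It knows that $\mathbb Q=\mu$, and it sees $z_1,\dots,z_N$ drawn from $\mu$ or from $(1+\delta)\mu$. Write $\mathbb E_0$ and $\mathbb E_\delta$ for the two expectations. A statistic $f$ has *order* $k$ if it is a sum of square-integrable functions of at most $k$ observations each. It may depend arbitrarily on independent auxiliary randomness, such as a sample from $\mathbb Q$. We say that $f$ *detects* $\Delta$ if $0<\mathbb E_0f^2<\infty$ and
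$$
\Pr\nolimits_\delta\big(f^2>3^{k+2}\,\mathbb E_0f^2\big)\ge\tfrac12\qquad\text{for all }\delta\in\Delta. \tag{1}
$$
Thus $f$ need only exceed its null scale by a constant factor.

For any number of kernels and any fixed covariance matrix, the centered Mahalanobis statistic has order 4, or order 8 in independence testing. The same holds if Mahalanobis weights are learned on one half of the data and used on the other.

## 3 Motivation

Consider unit vectors lying in one of $c$ orthogonal subspaces, each of dimension $d$.

**One kernel is not enough.** The best single kernel has signal-to-noise ratio $(cd)^{-1/2}$. The $c$ projections onto the subspaces form a diverse pool with ratio $d^{-1/2}$. The moments of the inner product reveal this gain. Two random vectors have inner product of order $d^{-1/2}$ with probability about $1/c$, and a high moment is sensitive to this rare event.

**Correlated pairs do not exhibit a kernel.** In general, a large moment says only that some pairs have inner product of size $\omega$. The obvious response is to use rank-one kernels $\delta'\otimes\delta'$ for sampled alternatives $\delta'$. This gives ratio $\omega^2$, which is $1/d$ in the example, so it squares the sample size. To obtain ratio $\omega$, we need a large set within which the root-mean-square inner product is $\omega$. In an arbitrary graph, many edges do not force a dense set. We show that Gram matrices are different.

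## 4 Aggregating Kernels by the Diversity of Alternatives

Let $u$ be a finitely supported random vector in a real Hilbert space with $\|u\|\le1$, and let $u'$ be an independent copy. Define
$$
\omega_k=\big(\mathbb E\langle u,u'\rangle^{2k}\big)^{1/2k},\qquad
\psi_q=\max_{\|A\|\le1}\big(\mathbb E|\langle u,Au\rangle|^q\big)^{1/q}.
$$
Both are at most 1 and nondecreasing in their index. Rank-one matrices and Cauchy–Schwarz give $\omega_k^2\le\psi_k\le\omega_k$. Our main technical result almost removes the square.

**Theorem 1.** *For every integer $k\ge1$ and $\varepsilon\in(0,1)$, there are an even integer $q=q(k,\varepsilon)$ and a constant $a_\varepsilon>0$ such that every such $u$ satisfies*
$$
\psi_q\ \ge\ a_\varepsilon\,\omega_k^{1+\varepsilon}.
$$

**Remark 1.** The maximizing $A$ can be taken positive semidefinite. The event $\{\langle u,Au\rangle\ge\psi_q/2\}$ has probability at least $\psi_q^q/2$. Two independent vectors conditioned on it have root-mean-square inner product at least $\psi_q/2$. This is the set sought in Section 3.

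Related structure theorems are known for sets with additive structure [15, 16] and for graphs whose least eigenvalue is small in absolute value [17]. For general vectors in $\mathbb R^d$, the reweighting of [18] reaches a nearly rank-one second moment at cost $\exp(\tilde O(\sqrt d))$. Here the cost is polynomial in $1/\omega_k$ and independent of dimension.

The proof uses repeated Cauchy–Schwarz on a hypercube, as in [19, 20, 21], and a sifting step in the spirit of [22]. The search for a scale at which moments stabilize resembles [15]. The new step is to insert a spectral projector into each Cauchy–Schwarz inequality, and to control the ranks of these projectors by an extremal choice of eigenspace.

Define the *diversity of order $k$* of a class by
$$
D_k(\Delta)=\sup_\pi\big(\mathbb E_{\delta,\delta'\sim\pi}\langle\delta,\delta'\rangle^{2k}\big)^{-1/2k}\in[1,\infty],
$$
where $\pi$ ranges over finitely supported distributions on $\Delta$. It is large when $\Delta$ contains many nearly orthogonal alternatives.

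**Theorem 2.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(k,\varepsilon)$ such that the following hold whenever $D=D_k(\Delta)<\infty$.*

1. *Some pool $\mathcal K$ has $|\mathcal K|\le CD^C$ and $\mathrm{SNR}(\mathcal K,\Delta)\ge D^{-1-\varepsilon}/C$. Each of its kernels is a sum of at most $CD^4$ terms $\delta\otimes\delta$ with $\delta\in\Delta$.*
2. *Every pool satisfies $\mathrm{SNR}(\mathcal K,\Delta)\le|\mathcal K|^{1/k}/D$.*

The two parts determine the optimal exponent. Let $(\Delta_d)$ be any sequence of classes and let $a>0$. The following are equivalent:

- For every $\varepsilon>0$, pools of size $d^{O(1)}$ achieve $1/\mathrm{SNR}=O(d^{a+\varepsilon})$.
- For every $\varepsilon>0$, some fixed $k$ has $D_k(\Delta_d)=O(d^{a+\varepsilon})$.

The theorem also shows that evidence spread across a given pool can be collected by single kernels from another pool.

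**Corollary 3.** *Take any $c$ kernels and $s\in(0,1]$. Suppose that for every $\delta\in\Delta$, some signed combination $\kappa\neq0$ of them has $\langle\kappa,\delta\otimes\delta\rangle\ge s\|\kappa\|$. Then $D_2(\Delta)\le c^{1/4}/s$. Hence, with $C=C(2,\varepsilon)$, a pool of at most $C(c/s)^C$ kernels has*
$$
\mathrm{SNR}\ge (s/c^{1/4})^{1+\varepsilon}/C .
$$

For comparison, the largest coordinate in an orthonormal basis of the span is only guaranteed to be $s/\sqrt c$.

## 5 Two-sample and Independence Testing with Fixed Pools

### 5.1 Testing with the Largest Statistic

With the convention $0/0=0$, define
$$
T_\kappa=\frac{\sum_{i<j}h_{ij}}{\big(\sum_{i<j}h_{ij}^2\big)^{1/2}},\qquad
\text{and reject if }\ \max_{\kappa\in\mathcal K}T_\kappa>\tau:=e\Big(2+\log\frac{|\mathcal K|}{\alpha}\Big). \tag{2}
$$
The exact wild bootstrap quantile of the maximum is at most $\tau$, so using it instead can only increase power.

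**Theorem 4.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(k,\varepsilon)$ with the following property. Suppose a statistic of order $k$ detects $\Delta$ from $N$ observations. Then $D_k(\Delta)\le N$, and there is a fixed pool of at most $CN^C$ kernels such that, for all $\alpha,\beta\in(0,1)$:*

1. *the test (2) has Type-I error at most $\alpha$ under every null distribution, for every $n\ge2$;*
2. *it has power at least $1-\beta$ on all of $\mathcal P_b(\Delta)$ whenever*
$$
n\ \ge\ C\,b\,\beta^{-1}N^{1+\varepsilon}\log(e/\alpha).
$$

**Remark 2.** The pool is that of Theorem 2. Running the test therefore takes $\mathrm{poly}(n,N)$ arithmetic operations and evaluations of functions in $\Delta$. This holds even if $\Delta$ is infinite or the competitor uses exponentially many kernels.

### 5.2 Testing with Whitened Statistics

The loss $N^\varepsilon$ reflects a real advantage of whitening. Let $\mu$ be uniform on $\{1,\dots,\ell\}^m\times\{\pm1\}$. Consider the two-sample problem for the planted parity class
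$$
\Delta_{\ell,m}=\Big\{\delta(i_1,\dots,i_m,y)=y\prod_{j=1}^m v_j(i_j):\ v_1,\dots,v_m\in\{\pm1\}^\ell\Big\}.
$$
Given base kernels with statistic vector $\boldsymbol U$, let $\Sigma$ be its covariance when $\mathbb P=\mathbb Q=\mu$. The *split Mahalanobis test* computes the weights $\Sigma^{-1}\boldsymbol U$ on $n$ training pairs. It then applies (2) to the resulting signed kernel on $n$ fresh pairs. Similar uses of splitting appear in [8, 23, 24].

**Theorem 5.** *Let $\ell\ge4\cdot10^4$, $m\ge1$ and $n_0=\big(1+\binom\ell2\big)^{m/4}$.*

1. *With $n_0^4$ suitable base kernels, the split Mahalanobis test has level $\alpha$. For $n\ge K(\alpha,\beta)\,n_0$, it has power at least $1-\beta$ against every pair $((1+\delta)\mu,\mu)$ with $\delta\in\Delta_{\ell,m}$.*
2. *Every pool with at most $\exp(m\sqrt\ell/10^4)$ kernels has $\mathrm{SNR}(\mathcal K,\Delta_{\ell,m})\le1.15^{-m}/n_0$.*

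*Consequently, the exponent $C(2,\varepsilon)$ in Theorem 2 must be at least $e^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$.*

## 6 Conclusions

For bounded alternatives, no statistic of bounded order improves on the sample exponent of the best polynomial-size pool. Covariance-based aggregation can still gain an unbounded factor in signal-to-noise ratio.

The results have three limitations. Our bound on $q(k,\varepsilon)$ is a tower of exponentials, far above the lower bound from Theorem 5, so the statements concern fixed $k$ and $\varepsilon$. The pool depends on $\Delta$ and $\mu$, and we do not claim that it can be found efficiently. Finally, estimated covariances, sign selection and long gradient training can produce statistics of unbounded order, so the full DUAL pipeline is not itself covered by (1).

## References

[1] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

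[2] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf, A. Smola. A kernel statistical test of independence. *NeurIPS*, 2007.

[3] M. Fromont, B. Laurent, P. Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.*, 2013.

[4] M. Albert, B. Laurent, A. Marrel, A. Meynaoui. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 2022.

[5] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, A. Gretton. MMD aggregated two-sample test. *JMLR*, 2023.

[6] F. Biggs, A. Schrab, A. Gretton. MMD-FUSE: learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.

[7] A. Chatterjee, B. B. Bhattacharya. Boosting the power of kernel two-sample tests. *Biometrika*, 2025.

[8] Z. Zhou, X. Tian, L. Peng, C. Lei, A. Schrab, D. J. Sutherland, F. Liu. DUAL: learning diverse kernels for aggregated two-sample and independence testing. *NeurIPS*, 2025. arXiv:2510.11140.

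[9] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[10] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[12] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[13] A. Nagda, A. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050.

[14] X. Yu, I. Zadik, P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. *COLT*, 2024.

[15] M. Bateman, N. Katz. New bounds on cap sets. *J. Amer. Math. Soc.*, 2012.

[16] A. Cohen. Moderate doubling sets in $\mathbb F_2^n$ intersect subspaces. Preprint, 2025.

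[17] Z. Jin, A. Milojević, I. Tomon, S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. Preprint, 2025.

[18] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[19] W. T. Gowers. A new proof of Szemerédi's theorem. *GAFA*, 2001.

[20] H. Hatami. Graph norms and Sidorenko's conjecture. *Israel J. Math.*, 2010.

[21] D. Conlon, J. Lee. Finite reflection groups and graph norms. *Adv. Math.*, 2017.

[22] Z. Kelley, S. Lovett, R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. *STOC*, 2024.

[23] A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *NeurIPS*, 2012.

[24] I. Kim, A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.

[25] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

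[26] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[27] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix

## A Detailed Proofs of the Inverse Theorem

We work in the finite-dimensional span $\mathbb H$ of the support of $u$, and assume $\omega_k>0$. All projectors are orthogonal. Put $\rho_N=\mathbb E(uu^\top)^{\otimes N}$. This operator on $\mathbb H^{\otimes N}$ is positive semidefinite and has trace at most 1.

A tensor $B\in\mathbb H^{\otimes L}$ has $L$ *legs*, one for each factor. Write $z(B)=\mathbb E\langle B,u^{\otimes L}\rangle$. Expanding the square and applying Cauchy–Schwarz give
$$
\|\rho_N\|=\omega_N^N,\qquad z(B)\le\|B\|\,\omega_N^N\quad\text{if $B$ has $2N$ legs}. \tag{3}
$$

### A.1 Hypercube Densities

We start with the standard tensorization argument of hypercontractivity.

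**Lemma 6.** *Let $u_1,\dots,u_N$ be independent copies of $u$, and let $q\ge2$ be real. Every tensor $X$ satisfies*
$$
\big\|\langle X,u_1^{\otimes2}\otimes\dots\otimes u_N^{\otimes2}\rangle\big\|_{L^q}\le\psi_q^N\|X\|.
$$

*Proof.* Write $X=\sum_ie_i\otimes X_i$ for an orthonormal basis $(e_i)$ of $\mathbb H^{\otimes2}$. Let $Y=\bigotimes_{j\ge2}u_j^{\otimes2}$. Integrating over $u_1$ first bounds the left side by $\psi_q\|(\sum_i\langle X_i,Y\rangle^2)^{1/2}\|_{L^q}$. By the triangle inequality in $L^{q/2}$, this is at most $\psi_q(\sum_i\|\langle X_i,Y\rangle\|_{L^q}^2)^{1/2}$. Induction on $N$ finishes the proof. ∎

Let $E_m$ be the set of $m2^{m-1}$ edges of the cube $\{0,1\}^m$. Attach independent copies $u_v$ of $u$ to its vertices, and put
$$
t_m=\mathbb E\prod_{\{v,w\}\in E_m}\langle u_v,u_w\rangle^2,\qquad t_0=1 .
$$

**Lemma 7.** *For $m\ge1$ and $q\ge\max(m,2)$, we have $t_m^{1/(m2^m)}\le\psi_q^{1-m/q}$.*

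*Proof.* Let $f\in[0,1]$ be the product defining $t_{m-1}$, and set
$$
X=\mathbb E\Big[f\bigotimes_{v\in\{0,1\}^{m-1}}u_v^{\otimes2}\Big].
$$
The $m$-cube consists of two $(m-1)$-cubes joined by a matching, so $t_m=\|X\|^2$. Hölder's inequality and Lemma 6 give
$$
\|X\|^2=\mathbb E\Big[f\,\Big\langle X,\bigotimes_vu_v^{\otimes2}\Big\rangle\Big]\le t_{m-1}^{1-1/q}\,\psi_q^{2^{m-1}}\|X\| .
$$
Thus $b_m=t_m^{1/2^m}$ satisfies $b_m\le\psi_q\,b_{m-1}^{1-1/q}$. Iterate, using $\psi_q\le1$ and $\sum_{i<m}(1-1/q)^i\ge m(1-m/q)$. ∎

### A.2 Doubling a Tensor

Choose $N$ legs of a tensor $B$. We may regard $B$ as a linear map from the space of its other legs to $\mathbb H^{\otimes N}$. The *doubling* of $B$ along the chosen legs, with a projector $\Pi$ on $\mathbb H^{\otimes N}$, is the tensor $B^\top\Pi B$. It has two copies of each remaining leg.

When legs carry labels, the copies inherit them. We write $\mathsf D_j^\Pi$ for doubling along all legs labeled $j$.

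For $X\in\mathbb H_1\otimes\dots\otimes\mathbb H_m$, define a number $Z(X)$ as follows. Place a copy of $X$ at every vertex of $\{0,1\}^m$. Along every edge in direction $j$, contract the $j$th factors of its two endpoints. Equivalently, double along the labels $1,\dots,m$ with identity projectors, in any order.

**Lemma 8.** *If $X$ has legs labeled $1,\dots,m$, then $\mathsf D_m^{\Pi_m}\cdots\mathsf D_1^{\Pi_1}X\le Z(X)$ for all projectors $\Pi_1,\dots,\Pi_m$.*

*Proof.* First, applying a projector $\Pi$ to one factor of a tensor cannot increase $Z$. To see this, double along that factor last. Then $Z=\|Y\|^2$, where $Y$ is the tensor before the last doubling. The projector replaces $Y$ by $(\Pi\otimes\dots\otimes\Pi)Y$, whose norm is no larger.

Now let $X_j$ be the tensor after $j$ of the given doublings. Group its legs with the same label into one factor, so that it has $m-j$ factors. Since $X_j=\mathsf D_j^{I}(\Pi_jX_{j-1})$, we have
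$$
Z(X_j)=Z(\Pi_jX_{j-1})\le Z(X_{j-1}).
$$
Finally, $Z(X_m)$ is the scalar $X_m$. ∎

For $\eta\in(0,1/2]$, define
$$
G_N(\eta)=\max_{\Pi\ne0}\frac{\operatorname{tr}(\Pi\rho_N)}{(\operatorname{rank}\Pi)^{1/2-\eta}} .
$$

**Lemma 9.** *Let $z(B)>0$, choose $N$ legs of $B$, and let $\nu>0$. There are a doubling $B'$ along these legs and a number $s\ge1$ such that*
$$
\|B'\|\le\frac{\|B\|^2}{s^{1/2}},\qquad
z(B')\ge(1-2^{-\nu/2})^2\,\frac{z(B)^2}{G_N(\eta)\,s^{1/2-\eta+\nu}} .
$$

*Proof.* Let $b_1\ge b_2\ge\dots$ be the singular values of $B$. For $l\ge0$, let $\Pi_l$ project onto the left singular vectors with indices in $[2^l,2^{l+1})$. Put $B_l'=B^\top\Pi_lB$. Since $b_i^2\le\|B\|^2/i$, we have $\|B_l'\|^2\le2^{-l}\|B\|^4$.

Let $L$ be the number of other legs. Each $\Pi_l$ has rank at most $2^l$, so Cauchy–Schwarz gives
$$
z(B)=\sum_l\mathbb E\langle\Pi_lu^{\otimes N},\Pi_lBu^{\otimes L}\rangle
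\le\sum_l2^{-l\nu/2}\Big(G_N(\eta)\,2^{l(1/2-\eta+\nu)}z(B_l')\Big)^{1/2}.
$$
Choose $l$ to maximize the expression in parentheses, and take $s=2^l$. ∎

### A.3 The Detailed Proof of Theorem 1

Let $J=\lceil18/\varepsilon\rceil+1$, $\Lambda=-\log\omega_k$ and $\Lambda_0=\Lambda/J$. In this proof, $C$ denotes constants that depend only on $J$.

**Step 1: choosing a stable scale.** For $M\ge k$, put
$$
y_M=\log\omega_M,\qquad x_M(\eta)=\max_{1\le N\le M}\frac1N\log G_N(\eta),\qquad \mathcal E=\{2^{-2},\dots,2^{-J-1}\}.
$$
Both functions are nondecreasing in $M$. For $\eta\in\mathcal E\cup\{1/2\}$,
$$
y_M-C\le x_M(\eta)\le(1-2\eta)\,y_M. \tag{4}
$$
The upper bound holds because a projector of rank $r$ has
$$
\operatorname{tr}(\Pi\rho_N)\le\min(1,\sqrt r\,\omega_N^N)\le(\sqrt r\,\omega_N^N)^{1-2\eta}.
$$
For the lower bound, the $i$th largest eigenvalue of $\rho_M$ is at most $G_M(\eta)\,i^{-1/2-\eta}$. Sum the squares and use (3).

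Set $M_0=k$, $M_{i+1}=M_i2^{M_i}$ and $H=J(J+1)2^{J+1}$. The $J+1$ functions $y_M$ and $x_M(\eta)$, $\eta\in\mathcal E$, take values in $[-\Lambda-C,0]$. Hence for some $i<H$, their total increase from $M=M_i$ to $M'=M_{i+1}$ is at most $2^{-J-1}\Lambda_0+C$. Fix these $M$ and $M'$.

Let $g(\eta)=(x_M(\eta)-y_M)/\eta$. By (4), it lies in $[-C,2\Lambda]$. The sum of $g(2\eta)-g(\eta)$ over $\mathcal E$ telescopes. We can therefore fix $\eta\in\mathcal E$ with
$$
g(2\eta)-g(\eta)\le2\Lambda_0+C. \tag{5}
$$
Write $x=x_M(\eta)$, $x'=x_{M'}(\eta)$, $y=y_M$ and $y'=y_{M'}$. The choice of $M$ gives
$$
x'-x\le\eta\Lambda_0+C,\qquad y'-y\le\eta\Lambda_0+C. \tag{6}
$$
Finally, put $\theta=1/2-\eta\in[1/4,1/2)$ and $\theta'=\theta+\eta/J$.

**Step 2: choosing an extremal eigenspace.** Let $m\le M$ and a projector $P$ on $\mathbb H^{\otimes m}$ attain the maximum defining $x$. We may take $P$ to project onto the top $r$ eigenvectors of $\rho_m$. Put $\gamma=\operatorname{tr}(P\rho_m)$ and $R=m^{-1}\log r$, so that
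$$
m^{-1}\log\gamma=x+\theta R .
$$
Let $\lambda$ be the $r$th eigenvalue. Comparing $P$ with the top projector of rank $r-1$ gives
$$
\gamma-\lambda\le\gamma(1-1/r)^\theta\le\gamma(1-\theta/r).
$$
This also holds when $r=1$. Therefore
$$
P\preceq\rho_m/\lambda,\qquad\lambda\ge\theta\gamma/r. \tag{7}
$$
The projector $P$ is also a candidate in the definition of $x_M(2\eta)$, so $x+\eta R\le x_M(2\eta)$. With (5), this gives $R\le2g(2\eta)-g(\eta)\le g(\eta)+4\Lambda_0+C$. Hence
$$
x-y\ge\eta(R-4\Lambda_0)-C,\qquad R\le4\Lambda+C. \tag{8}
$$

**Step 3: doubling $m$ times.** Regard $B_0=P$ as a tensor with $2m$ legs. Label its output legs $1,\dots,m$ and leave its input legs unlabeled. Then $z(B_0)=\gamma$ and $\|B_0\|=\sqrt r$.

For $j=1,\dots,m$, apply Lemma 9 with $\nu=\eta/J$ to the $2^{j-1}$ legs of $B_{j-1}$ labeled $j$. This gives $B_j=\mathsf D_j^{\Pi_j}B_{j-1}$ and $s_j\ge1$. Since $2^{j-1}\le M'$,
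$$
\begin{aligned}
2^{-j}\log z(B_j)&\ge2^{1-j}\log z(B_{j-1})-x'/2-\theta'2^{-j}\log s_j-2^{-j}C,\\
2^{-j}\log\|B_j\|&\le2^{1-j}\log\|B_{j-1}\|-2^{-j-1}\log s_j .
\end{aligned}
$$
Let $N=|E_m|=m2^{m-1}\le M'$. The tensor $B_m$ has $2N$ legs, all unlabeled. Put
$$
\zeta=\frac1N\log z(B_m),\qquad S=\frac1m\sum_{j=1}^m2^{1-j}\log s_j\ge0 .
$$
Summing the two recursions, and using (3) for the second, gives
$$
\zeta\ge2(x+\theta R)-x'-\theta'S-C, \tag{9}
$$
$$
\zeta\le R-S/2+y'. \tag{10}
$$
Comparing these bounds and using (6) and (8), we get
$$
\eta(1-1/J)S\le2\eta R-(x-y)+(x'-x)+(y'-y)+C\le\eta(R+6\Lambda_0)+C .
$$
By (8) and $J\ge2$, this first yields $S\le14\Lambda+C$. Substituting this back yields $S\le R+20\Lambda_0+C$. Since $\theta\le1/2$ and $\eta\le1/4$, it follows that
$$
\theta'S\le\theta R+14\Lambda_0+C. \tag{11}
$$

**Step 4: comparison with the hypercube density.** Contracting the unlabeled legs with $u$ commutes with doubling along labeled legs. Lemma 8 therefore gives
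$$
z(B_m)\le\mathbb E\,Z(Pu^{\otimes m}).
$$
Index the factors of $\mathbb H^{\otimes N}$ by $E_m$. Each edge meets exactly one vertex of even parity and one of odd parity. For an operator $Q$ on $\mathbb H^{\otimes m}$, let $Q_{\rm ev}$ be the tensor product of one copy of $Q$ per even vertex. Each copy acts on the edges at its vertex, ordered by direction. Define $Q_{\rm od}$ in the same way. Then
$$
Z(Pu^{\otimes m})=\langle P_{\rm ev}u^{\otimes N},P_{\rm od}u^{\otimes N}\rangle,\qquad
\operatorname{tr}\big((\rho_m)_{\rm ev}(\rho_m)_{\rm od}\big)=t_m .
$$
The trace of a product of two positive semidefinite operators is monotone in each of them. Hence (7) gives
$$
\|P_{\rm ev}P_{\rm od}\|^2=\operatorname{tr}(P_{\rm ev}P_{\rm od})\le\lambda^{-2^m}t_m .
$$
By (3), $z(B_m)\le\omega_N^N\lambda^{-2^{m-1}}t_m^{1/2}$. Writing $\chi=(m2^m)^{-1}\log t_m$ and using (7) again,
$$
\zeta\le y'+R-(x+\theta R)+\chi+C. \tag{12}
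$$
Combine (9) and (12), and then apply (6), (11) and (8):
$$
\begin{aligned}
\chi&\ge3(x+\theta R)-x'-y'-R-\theta'S-C\\
&\ge y+2(x-y-\eta R)-15\Lambda_0-C\\
&\ge-\Lambda-17\Lambda_0-C .
\end{aligned}
$$
Take $q=2JM_H$, which depends only on $k$ and $\varepsilon$. Since $m/q\le1/J$ and $\psi_q\le1$, Lemma 7 gives $\chi\le(1-1/J)\log\psi_q$. Therefore
$$
\log\psi_q\ge-\frac{J+17}{J-1}\,\Lambda-C\ge-(1+\varepsilon)\Lambda-C .\qquad∎
$$

## B Detailed Proofs of the Testing Results

We use two standard facts. Bonami's inequality [25, Theorem 9.21] states that a polynomial $F$ of degree two in independent uniform signs satisfies $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for $p\ge2$. Hoeffding's variance formula for a second-order $U$-statistic, with $\bar h=\mathbb E[h_{12}\mid w_1]$, gives
$$
\operatorname{Var}U_n=\binom n2^{-1}\big(2(n-2)\operatorname{Var}\bar h+\operatorname{Var}h_{12}\big)\le\frac4n\,\mathbb E\bar h^2+\frac4{n^2}\,\mathbb Eh_{12}^2 . \tag{13}
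$$

### B.1 The Detailed Proof of Theorem 2

**One kernel for each prior.** Let $u\sim\pi$, where $\pi$ is finitely supported on $\Delta$. Take $q$ and $a_\varepsilon$ from Theorem 1, and put $s=a_\varepsilon D^{-1-\varepsilon}/\sqrt2$. Since $\omega_k\ge1/D$, we have $\psi_q\ge\sqrt2s$.

Let $A$ attain $\psi_q$. Replacing $A$ by the absolute value of its symmetric part, we may assume $A\succeq0$. Put $Y=\langle u,Au\rangle$. Let $M$ be the mean of $u\otimes u$ under $\pi$ reweighted in proportion to $Y^{q-1}$. The Lagrange condition gives
$$
M=\|M\|A,\qquad\|M\|=\mathbb EY^q/\mathbb EY^{q-1}\ge\psi_q .
$$
We now use Maurey's sampling argument [26]. Let $\widehat M$ be the average of $\lceil s^{-2}\rceil$ independent draws of $u\otimes u$ from the reweighted law. It is nonzero, and
$$
\mathbb E\|\widehat M\|\le(\|M\|^2+s^2)^{1/2}\le\sqrt2\,\|M\|.
$$
By Jensen's inequality, $\mathbb E\|\langle\widehat M,u\otimes u\rangle\|_{L^q(\pi)}\ge\psi_q\|M\|$. So for some realization, the kernel $\kappa=\widehat M/\|\widehat M\|$ satisfies
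$$
\langle\kappa^{\otimes q},\mathbb E_\pi\delta^{\otimes2q}\rangle\ge s^q. \tag{14}
$$
Up to scaling, $\kappa$ has the form claimed in the theorem.

**One pool for all priors.** We use projected online gradient descent [27]. Let $\mathcal C$ be the closed convex hull of $\{\delta^{\otimes2q}:\delta\in\Delta\}$, which lies in the unit ball. Put $c=\lceil64s^{-2q}\rceil$ and start from any $X_1\in\mathcal C$.

Given $X_t$, (14) and approximation provide a unit-norm kernel $\kappa_t$ of the same form with $\langle\kappa_t^{\otimes q},X_t\rangle\ge\frac34s^q$. Let $X_{t+1}$ be the projection of $X_t-2c^{-1/2}\kappa_t^{\otimes q}$ onto $\mathcal C$. For every $X\in\mathcal C$,
$$
\|X_{t+1}-X\|^2\le\|X_t-X\|^2-4c^{-1/2}\langle\kappa_t^{\otimes q},X_t-X\rangle+4/c .
$$
Sum over $t\le c$, take $X=\delta^{\otimes2q}$, and use $\|X_1-X\|^2\le4$. This gives
$$
\frac1c\sum_{t\le c}\langle\kappa_t,\delta\otimes\delta\rangle^q\ge\frac34s^q-\frac2{\sqrt c}\ge\frac{s^q}2 .
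$$
Thus $\{\kappa_1,\dots,\kappa_c\}$ has signal-to-noise ratio at least $s/2$. This proves part 1.

**The converse.** Normalize the kernels of any pool to unit norm. For every prior $\pi$, (3) gives
$$
\mathrm{SNR}(\mathcal K,\Delta)^k\le\sum_{\kappa\in\mathcal K}\mathbb E_\pi\langle\kappa^{\otimes k},\delta^{\otimes2k}\rangle\le|\mathcal K|\,\omega_k^k .
$$
Taking the infimum over $\pi$ proves part 2. ∎

### B.2 The Detailed Proof of Corollary 3

Let $\Pi$ project onto the span of the $c$ kernels. The hypothesis gives $\|\Pi(\delta\otimes\delta)\|\ge s$ on $\Delta$. For every prior, (3) then gives
$$
s^2\le\mathbb E\langle\Pi,\delta^{\otimes4}\rangle\le\sqrt c\,\omega_2^2 .
$$
Hence $D_2(\Delta)\le c^{1/4}/s$, and Theorem 2 applies. ∎

### B.3 The Detailed Proof of Theorem 4

**Detection implies $D_k\le N$.** Suppose $D_k(\Delta)>N$. Choose a prior $\pi$ with $\omega_k\le1/N$. We claim that every statistic of order $k$ satisfies
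$$
\mathbb E_\pi\mathbb E_\delta f^2\le e\,3^k\,\mathbb E_0f^2. \tag{15}
$$
By Markov's inequality, the probability in (1) then has $\pi$-average at most $e/9<1/2$, a contradiction.

It suffices to prove (15) conditionally on the auxiliary randomness. Let $f=\sum_{|S|\le k}f_S$ be the Hoeffding decomposition under $\mu^N$. For $I\subseteq\{1,\dots,N\}$, put
$$
g_I(z_I)=\sum_{S\supseteq I}\big\langle f_S(z_I,\cdot),\delta^{\otimes|S\setminus I|}\big\rangle .
$$
Under $((1+\delta)\mu)^N$, the Hoeffding component of $f$ indexed by $I$ is obtained by centering $g_I$ in each variable. Centering is an $L^2$ contraction, and $1+\delta\le2$. Therefore
$$
\mathbb E_\delta f^2\le\sum_I2^{|I|}\|g_I\|_{L^2(\mu^I)}^2 .
$$
For $j\le k$, (3) gives $\mathbb E_\pi\langle X,\delta^{\otimes j}\rangle^2\le\|X\|^2N^{-j}$. Also $\sum_{S\supseteq I}N^{-|S\setminus I|}\le(1+1/N)^N\le e$. The triangle and Cauchy–Schwarz inequalities thus give
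$$
\mathbb E_\pi\|g_I\|^2\le e\sum_{S\supseteq I}\|f_S\|^2 .
$$
Since $\sum_{I\subseteq S}2^{|I|}\le3^k$, (15) follows.

Now take the pool of Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$.

**Type-I error.** Under $H_0$, swapping the entries of each pair independently at random preserves the law of the data. It multiplies $h_{ij}$ by $\epsilon_i\epsilon_j$ for independent uniform signs $\epsilon_i$, and leaves the denominator of $T_\kappa$ unchanged.

Given the data, the swapped statistic is a polynomial of degree two in the signs, with $L^2$ norm at most 1. Take $p=2+\log(|\mathcal K|/\alpha)$. By Bonami's and Markov's inequalities, it exceeds $\tau=ep$ with probability at most $e^{-p}\le\alpha/|\mathcal K|$. A union bound proves part 1.

**Power.** Fix an alternative in $\mathcal P_b(\Delta)$ and its best kernel $\kappa\in\mathcal K$. Put
$$
\vartheta=\mathbb Eh_{12}=\langle\kappa,\delta\otimes\delta\rangle,\qquad\sigma^2=\mathbb Eh_{12}^2,\qquad L=n\vartheta/\sigma .
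$$
Each of the four terms of $h_{12}$ has $L^2$ norm at most $b\|\kappa\|$. Hence $L\ge n\,\mathrm{SNR}(\mathcal K,\Delta)/(4b)$. Since $\tau\le C\log(eN)\log(e/\alpha)$, the sample size in part 2 ensures $L\ge12\tau/\beta$.

Write $h_{12}=\langle\phi(w_1),\phi(w_2)\rangle$, and let $\bar\phi=\mathbb E\phi$ and $\Gamma=\mathbb E\phi\phi^\top$. Then $\|\bar\phi\|^2=\vartheta$ and $\|\Gamma\|=\sigma$, so $\mathbb E\bar h^2=\langle\bar\phi,\Gamma\bar\phi\rangle\le\vartheta\sigma$. By (13), Chebyshev's inequality and $\tau\ge2e$,
$$
\Pr(U_n^\kappa<\vartheta/2)\le16/L+16/L^2\le\beta/2 .
$$
By Markov's inequality, $\widehat\sigma^2=\binom n2^{-1}\sum_{i<j}h_{ij}^2$ exceeds $2\sigma^2/\beta$ with probability at most $\beta/2$. Outside these two events,
$$
T_\kappa=\binom n2^{1/2}\frac{U_n^\kappa}{\widehat\sigma}\ge\frac{L\sqrt\beta}{4\sqrt2}>\tau .\qquad∎
$$

### B.4 The Detailed Proof of Theorem 5

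Let $d=\ell^m$ and define $\varphi(i,y)=y\sqrt d\,e_i\in\mathbb R^d$. Its coordinates are orthonormal in $L^2(\mu)$. In these coordinates, an alternative $\delta$ is the unit vector $u=\bigotimes_j(v_j/\sqrt\ell)$.

The matrices $uu^\top$ span $V=V_1^{\otimes m}$, where $V_1$ is the space of symmetric $\ell\times\ell$ matrices with constant diagonal. Thus $\dim V=n_0^4\le d^2$. The space $V_1$ has the orthonormal basis consisting of $I/\sqrt\ell$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for $i<j$. Tensor products of these matrices form an orthonormal basis $(A_a)$ of $V$ with
$$
\sum_aA_a^2=\frac{n_0^4}d\,I\preceq n_0^2I. \tag{16}
$$

**Part 1.** Take base kernels $\delta\otimes\delta$ whose matrices form a basis of $V$. The level follows as in Appendix B.3, conditionally on the training data. That argument did not use positive semidefiniteness.

Put $\phi_i=\varphi(z_i)-\varphi(z_i')$. Its second moment is $2I$, both under the alternative and when $\mathbb P=\mathbb Q=\mu$. So $\Sigma$ is proportional to the Gram matrix of the base kernels. The learned kernel therefore has matrix proportional to
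$$
Y=\Pi_V\Big[\binom n2^{-1}\sum_{i<j}\phi_i\phi_j^\top\Big],
$$
where $\Pi_V$ projects onto $V$. With this scaling, its $U$-statistic on the fresh data is $\langle Y,Y'\rangle$, where $Y'$ is an independent copy of $Y$.

Under the alternative, $\mathbb EY=uu^\top$. Let $\Gamma$ be the covariance operator of $Y$ on $V$. Define $\Gamma_1$ by $\langle A,\Gamma_1A\rangle=\|Au\|^2$. By (13),
$$
\Gamma\preceq\frac8n\,\Gamma_1+\frac{16}{n^2}\,I .
$$
We have $\Gamma_1\preceq I$, and (16) gives $\operatorname{tr}\Gamma_1\le n_0^2$. If $n\ge Kn_0$ with $K\ge2$, it follows that $\|\Gamma\|\le24/K$ and $\operatorname{tr}\Gamma\le24n_0^2$. Hence
$$
\mathbb E\langle Y,Y'\rangle=1,\qquad
\operatorname{Var}\langle Y,Y'\rangle\le2\|\Gamma\|+\|\Gamma\|^2,\qquad
\mathbb E\widehat\sigma^2=4\,\mathbb E\|Y\|^2\le100n_0^2 .
$$
For $K$ large in terms of $\beta$, with probability at least $1-\beta$ we have both $\langle Y,Y'\rangle\ge1/2$ and $\widehat\sigma\le10n_0\sqrt{2/\beta}$. The statistic in (2) is then at least $K\sqrt\beta/57$. This exceeds $e(2+\log(1/\alpha))$ for a suitable $K(\alpha,\beta)$.

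**Part 2.** Let the $v_j$ be independent and uniform, and take $q=\sqrt\ell/100\ge2$. For an $\ell\times\ell$ matrix with $\|A\|\le1$, Bonami's inequality gives
$$
\|v^\top Av/\ell\|_{L^q}\le\frac{\sqrt\ell+\sqrt2\,(q-1)}\ell\le\frac{1.015}{\sqrt\ell}.
$$
Restricting a kernel to the span of the coordinates of $\varphi$ does not increase its norm. By Lemma 6, every unit-norm kernel therefore satisfies
$$
\|\langle\kappa,\delta\otimes\delta\rangle\|_{L^q}\le1.015^m\ell^{-m/2}.
$$
Bound the maximum over the pool by the $\ell^q$ sum. Since $|\mathcal K|^{1/q}\le e^{m/100}$ and $n_0\le\ell^{m/2}2^{-m/4}$,
$$
\mathrm{SNR}(\mathcal K,\Delta_{\ell,m})\le1.03^m\ell^{-m/2}\le1.15^{-m}/n_0 .
$$

**The consequence.** Corollary 3 with $s=1$ gives $D_2(\Delta_{\ell,m})\le n_0$. Since $\log n_0\le(m/2)\log\ell$, part 2 shows that every pool of size at most $n_0^{\sqrt\ell/(5000\log\ell)}$ has signal-to-noise ratio at most $n_0^{-1-0.27/\log\ell}$. Fix $\ell$ and let $m\to\infty$. For $\varepsilon\le1/(4\log\ell)$, Theorem 2 can then hold only if
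$$
C(2,\varepsilon)\ge\frac{\sqrt\ell}{5000\log\ell}.
$$
Taking $\ell=\lfloor e^{1/(4\varepsilon)}\rfloor$ completes the proof. ∎
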